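# The Sample Size of Principal Subspace Estimation Under Information Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A=L_0+S_0$ be the adjacency matrix of a random graph on $d$ nodes, where $L_0$ has rank $r$ and the expected degrees are of order $s$, with $\log d\lesssim s\le d/\log^3d$. The graph is hidden. One sees $n$ signals $y_j=f(A)x_j$, where the inputs are Gaussian and $f$ is an unknown polynomial with $|f(0)|\le\sigma$. The error bound of Zhou, Li and Zhou (2021) for the principal subspace of $L_0$ levels off at $n\asymp d$, at a value that grows with $\sigma$ and with the condition number of $L_0$. We prove that $n\asymp(\sigma^2+s)\log d$ signals give error $O(\sqrt{rs}/\lambda_r(L_0))$, which is the minimax rate for an observer who sees $A$ itself. For logarithmic degrees and $\sigma\lesssim\sqrt s$, this lowers the sample size from $d$ to $\log^2d$, also in blind community detection. The estimator is an exhaustive likelihood search over graphs. We also prove a minimax lower bound. For $\sigma\gtrsim\sqrt s$ it determines the minimax rate for all $n$ outside a logarithmic window, and it shows that our sample size has the optimal order when $s\le d^{1-\Omega(1)}$.

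## 1 Introduction

Consider a random graph on $d$ nodes with adjacency matrix
$$A=L_0+S_0.\tag{1.1}$$
Here $L_0$ is a positive semidefinite (PSD) matrix of edge probabilities, with entries at most $s/d$ and nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. The goal is to estimate the span of the corresponding eigenvectors $U_r\in\mathbb R^{d\times r}$ from
$$y_j=f(A)x_j,\qquad j=1,\dots,n.\tag{1.2}$$
The polynomial $f$ is unknown and satisfies $|f(0)|\le\sigma$. The inputs $x_j\sim\mathcal N(0,I_d)$ are unobserved, and independent of each other and of $A$.

In graph signal processing, (1.2) describes snapshots of a diffusion on a network whose edges cannot be measured. Zhou, Li and Zhou (2021, Theorems 4.1 and 4.2) estimate $U_r$ by the leading principal components of the signals. They bound the Frobenius error by a constant times
$$\frac{\sqrt r}{\lambda_r^2\vee\lambda_r\sigma}\max\Big\{\lambda_1^2\sqrt{\frac{r_e}{n}},\ \lambda_1(\sigma+\sqrt s)\Big(1\vee\sqrt{\frac dn}\Big)\Big\},\tag{1.3}$$
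where $r_e\le r$ is an effective rank, and they leave optimality open. This bound tends to zero only if $n\gg d/s$. It reaches the *oracle rate* $\sqrt{rs}/\lambda_r$, achieved by the eigenvectors of $A$, only if $n\gtrsim d$.

Principal component analysis (PCA) treats the other $d-r$ directions of the covariance $f(A)^2$ as noise. Those directions are also determined by a sparse binary matrix, and we use them in two steps. First, we show that the covariance determines the columns of $A$ in a stable way, up to their order, even though $f$ is unknown. Second, we show that a few wrong entries per column are harmless: the unordered and slightly corrupted columns still give $U_r$ at the oracle rate.

Several neighboring models have been studied. Wai et al. (2019) and Schaub, Segarra and Tsitsiklis (2020) analyze spectral methods for blind community detection on one hidden graph. For a single diffusion step, the bound of the latter is also informative only when $n\gg d/s$. Roddenberry et al. (2020) obtain exact recovery when a new graph is drawn for each signal. Sharp perturbation theory (Cai and Zhang, 2018) improves (1.3) but keeps the factor $\sqrt{d/n}$; see Proposition 4.2.

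The idea of recovering a sparse random matrix from its Gram matrix appears in Arora et al. (2014), Neyshabur and Panigrahy (2013) and Chen et al. (2022). The closest finite-sample result we know is due to Abrahamsen and Rigollet (2018). They recover a Bernoulli–Gaussian matrix with independent entries, with no filter, in polynomial time. In our notation they assume $s\lesssim\sqrt d$ and use order $s^2(s^6/d^2+\log^2d)\log d$ samples.

Our main **contribution** is Theorem 4.1: the oracle rate is attained once $n\gtrsim(\sigma^2+s)\log d$, with no condition on $\lambda_1/\lambda_r$ and no $\sigma$ in the error. Section 3 builds the estimator and states the separation inequality behind it. Section 4 derives the subspace bound and applies it to block models. Section 5 gives a lower bound for all estimators, which shows that for $\sigma\gtrsim\sqrt s$ the sample size cannot be reduced, logarithm included. The gain has two costs. We add a few hypotheses to those of Zhou, Li and Zhou, listed in Remark 1, and our estimator does not run in polynomial time. The proofs are in the supplementary material after the references.

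## 2 Preliminaries

### 2.1 Notations

For a matrix $M$, $M_i$ is its $i$th column and $M^\circ$ is $M$ with its diagonal set to zero. We write $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$ for the operator, Frobenius and entrywise maximum norms. For a vector $u$, $\|u\|$ is the Euclidean norm, $|u|$ is the $\ell_1$ norm, and $u_\pm\ge0$ are the positive and negative parts. We put $Y=(y_1,\dots,y_n)$ and $p=s/d$. The loss of a matrix $\widehat U$ with $r$ orthonormal columns is
$$\operatorname{err}(\widehat U)=\|\widehat U\widehat U^T-U_rU_r^T\|_F .$$
It is at most $\sqrt{2r}$, and at least $\min_Q\|\widehat U-U_rQ\|_F$ over orthogonal $Q$.

We fix $\kappa\in(0,1/4]$, $K\ge1$ and an integer $\ell\ge1$. Positive constants $c,C,c_0,C_1,\dots$ depend only on these three numbers, and $d$ is assumed large in terms of them. All other parameters may vary with $d$.

### 2.2 Random Graph Model

**Assumption 1.** $L_0$ belongs to the set $\mathcal L$ of PSD matrices $L$ of rank $r$ with $0\le L_{ij}\le p$ and $\sum_{j\ne i}L_{ij}\ge\kappa s$ for all $i,j$.

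**Assumption 2.** $A$ is the adjacency matrix of a simple graph with independent edges and $\mathbb EA=L_0^\circ$. Moreover, $c_0\log d\le s\le d/\log^3d$ for a sufficiently large constant $c_0\ge1$.

Assumption 1 gives $\kappa s\le\lambda_1\le s$ and $r\lambda_r\le\operatorname{tr}L_0\le s$.

**Example 1.** In a stochastic block model (SBM), $L_0=\alpha_dZP_0Z^T$, where $Z\in\{0,1\}^{d\times r}$ records the memberships and $P_0$ is positive definite with largest entry $1$. Then $s=d\alpha_d$. Assumption 1 holds, for instance, if the entries of $P_0$ are bounded below.

We use the following case of Theorem 5.2 of Lei and Rinaldo (2015).

**Proposition 2.1.** *There is an absolute constant $C_0$ with the following property. If the edges are independent with probabilities at most $s/d$, and $s\ge\log d$, then $\|A-\mathbb EA\|\le C_0\sqrt s$ with probability at least $1-d^{-2}$.*

### 2.3 Polynomials with Decaying Coefficients

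For $0\le\sigma\le s$, let
$$\mathcal F=\Big\{f(x)=\sum_{i=0}^\ell a_ix^i:\ |a_0|\le\sigma,\ \ K^{-1}\le a_1\le K,\ \ 0\le a_i\le Ks^{1-i}\ \ (i\ge2)\Big\}.$$

**Remark 1.** Since $\lambda_1\asymp s$, this is the class $\mathcal F(\ell,\sigma,\lambda_1)$ of Zhou, Li and Zhou with a lower bound on $a_1$. Some lower bound on the coefficients is needed to exclude constant filters. Our other additions to their setting are the lower bound on the expected degrees, the requirement that $c_0$ be large, and the bound $s\le d/\log^3d$. Our estimator uses the class parameters $r,s,\sigma,\kappa,K,\ell$.

## 3 Graph Retrieval via Restricted Likelihood

We maximize the likelihood over graphs that share a few properties of the true one.

**Definition.** Let $A$ be the adjacency matrix of a simple graph and let $L\in\mathcal L$. Put $W=A-L^\circ$ and $G=(W^2)^\circ$. The pair $(A,L)$ is *$\eta$-typical* if the following hold.

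- **(T1)** $\|W\|\le C_0\sqrt s$. Also $\kappa s/2\le|A_i|\le2s$ and $|A_i-A_j|\ge\kappa s/2$ for all $i\ne j$.
- **(T2)** For all $j\ne i$, $|G_{ji}|\le\eta\sqrt s$ and $\big|(GW)_{ji}-|A_i|A_{ji}\big|\le\eta s$.
- **(T3)** Every $u\in\{0,\pm1\}^d$ with $|u|\le4s$ satisfies $|u^TWu|\le\eta\sqrt s\,|u|$ and
$$u^TGu\le|u_+|\,\|Au_+\|_\infty+|u_-|\,\|Au_-\|_\infty+\eta s|u|.$$

The last inequality says that $u^TGu$ is large only if $u$ overlaps substantially with some neighborhood.

**Lemma 1.** *Fix $\eta\in(0,1)$. Under Assumptions 1 and 2, with $c_0$ and $d$ large in terms of $\eta$ and $\kappa$, the pair $(A,L_0)$ is $\eta$-typical with probability $1-O(d^{-2})$.*

We compare graphs up to the order of their columns, through the symmetric quantity
$$\operatorname{dist}(A,B)=\min_{P\text{ permutation matrix}}\|BP-A\|_F^2 .$$
Let $\varphi_{A,f}$ be the density of $\mathcal N(0,f(A)^2+I)$. The next lemma is the main step of the paper.

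**Lemma 2.** *There are constants $\eta,c,C_1$ with the following property. If $(A,L)$ and $(B,L')$ are $\eta$-typical and $\operatorname{dist}(A,B)\ge C_1rd$, then for all $f,g\in\mathcal F$,*
$$\int\sqrt{\varphi_{A,f}\,\varphi_{B,g}}\ \le\ \exp\Big(-\frac{c\,\operatorname{dist}(A,B)}{\sigma^2+s}\Big).\tag{3.1}$$

From now on $\eta$ is fixed by Lemma 2, and then $c_0$ by Lemma 1. Let $\mathcal B$ be the set of graphs $B$ for which some $L\in\mathcal L$ makes $(B,L)$ $\eta$-typical, and fix one such matrix $L(B)$ for each. Let $\mathcal F_*\subset\mathcal F$ be a $d^{-6}$-net of size at most $d^C$, for the maximum norm in the coordinates $(a_0,a_1,sa_2,\dots,s^{\ell-1}a_\ell)$. Put $n_0=\lceil C_2(\sigma^2+s)\log d\rceil$, where $C_2$ is a large constant.

**Algorithm 1 (restricted likelihood).**

1. Add independent $\mathcal N(0,I_d)$ vectors to $y_1,\dots,y_{n_0}$, obtaining $\tilde y_1,\dots,\tilde y_{n_0}$.
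2. Let $(\widehat A,\widehat f)$ maximize $\prod_{j\le n_0}\varphi_{B,g}(\tilde y_j)$ over $(B,g)\in\mathcal B\times\mathcal F_*$.
3. Output an orthonormal basis $\widehat U_r$ of the range of $L(\widehat A)$.

**Theorem 3.1.** *Under Assumptions 1 and 2, let $f\in\mathcal F$ and $n\ge n_0$. Then $\operatorname{dist}(A,\widehat A)\le C_1rd$ with probability at least $1-d^{-1}$.*

**Remark 2.** By (3.1), each wrong entry contributes order $1/(\sigma^2+s)$ per signal to the error exponent. It costs order $\log d$ in a union bound. This balance gives $n_0$.

## 4 Principal Subspace Estimation at the Oracle Rate

### 4.1 Bounds on the Estimation Error

**Theorem 4.1.** *Under Assumptions 1 and 2, let $f\in\mathcal F$ and*
$$n\ge C_2(\sigma^2+s)\log d .$$
*Then, with probability at least $1-d^{-1}$, the output of Algorithm 1 satisfies*
$$\|\widehat U_r\widehat U_r^T-U_rU_r^T\|_F\le C\,\frac{\sqrt{rs}}{\lambda_r}.\tag{4.1}$$

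For smaller $n$ we use PCA. The following sharpening of (1.3) is a routine application of the one-sided perturbation argument of Cai and Zhang (2018). We include it for Section 5.

**Proposition 4.2.** *Under Assumptions 1 and 2, let $f\in\mathcal F$ and $\lambda_r\ge C_3(\sigma+\sqrt s)$ for a large constant $C_3$. With probability at least $1-d^{-1}$, the $r$ leading left singular vectors $\check U_r$ of $Y$ satisfy*
$$\operatorname{err}(\check U_r)\le\frac{C\sqrt r}{\lambda_r}\Big(\sqrt s+(\sigma+\sqrt s)\sqrt{\frac dn}\Big).$$

**Remark 3.** No analysis of PCA can give Theorem 4.1. Take $f(x)=x$, fix $r$, and let $s$ and $n$ be at most a power of $\log d$. Conditionally on a typical $A$, we have $\mathbb E\,Y^TY=\|A\|_F^2I_n\succeq(\kappa ds/2)I_n$, and
$$\mathbb E\|Y^TY-\mathbb E\,Y^TY\|_F^2=n(n+1)\operatorname{tr}A^4=o(d^2),\qquad \mathbb E\|U_r^TY\|_F^2\le4nrs^2 .$$
Hence $\sup_v\|U_r^TYv\|/\|Yv\|\to0$ in probability. The whole span of the signals is asymptotically orthogonal to the target, while (4.1) gives error $O(s^{-1/2})$ if $\lambda_r\asymp s$ and $n\ge n_0$.

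### 4.2 Application in Blind Community Detection

In Example 1, let $\mu$ be the smallest eigenvalue of $P_0$, and let $d_{\min},d_{\max}$ be the extreme community sizes. We cluster the rows of $\widehat U_r$ into $r$ groups by a $2$-approximate solution of $k$-means.

**Theorem 4.3.** *Suppose that the hypotheses of Theorem 4.1 hold and that $rd/(d_{\min}^2\mu^2\alpha_d)\le c$. With probability at least $1-d^{-1}$, the fraction of misclassified nodes is at most*
$$C\,\frac{r\,d_{\max}}{d_{\min}^2\mu^2\alpha_d}.$$

**Remark 4.** This is the bound that Lei and Rinaldo (2015) obtain when $A$ is observed. It is also the bound in Theorem 4.3 of Zhou, Li and Zhou, but (1.3) yields it only for $n\gtrsim d$. When $d\alpha_d\asymp\log d$ and $\sigma\lesssim\sqrt s$, we need $O(\log^2d)$ signals.

## 5 Minimax Lower Bounds

Let $\Theta(\lambda)=\{(L_0,f)\in\mathcal L\times\mathcal F:\lambda_r\ge\lambda\}$, and put $C_\star=2C_0+2$.

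**Theorem 5.1.** *Under Assumption 2, let $r\ge2$, $\sqrt s\le\lambda\le s/(32r)$ and $K\sigma\ge C_\star\sqrt s$. Put*
$$\psi_n=s+\frac{d}{e^{800n/\sigma^2}-1}.$$
*For every $n\ge1$ and every estimator $\widehat U$, possibly randomized,*
$$\sup_{\Theta(\lambda)}\ \mathbb P\Big(\operatorname{err}(\widehat U)\ge c\sqrt r\,\Big(1\wedge\frac{\sqrt{\psi_n}}{\lambda}\Big)\Big)\ge\frac18 .$$
*With $s$ in place of $\psi_n$, this holds for every $\sigma\in[0,s]$, even if $A$ is observed.*

The condition on $\sigma$ allows $\sigma=\sqrt s$ as soon as $K\ge C_\star$. Let $R_n$ be the infimum of those $t$ for which some estimator has $\mathbb P(\operatorname{err}>t)\le1/10$ throughout $\Theta(\lambda)$.

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, suppose also that $\lambda\ge C_3(\sigma+\sqrt s)$. Then*
$$R_n\asymp\begin{cases}\sqrt r\,\Big(1\wedge\dfrac\sigma\lambda\sqrt{\dfrac dn}\Big),&n\le\sigma^2,\\[2ex]\dfrac{\sqrt{rs}}\lambda,&n\ge C\sigma^2\log d.\end{cases}$$
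*If $s\le d^{1-\gamma}$ and $n\le\frac{\gamma}{1600}\sigma^2\log d$, then $R_n\ge c\sqrt r\,(1\wedge d^{\gamma/4}\sqrt s/\lambda)$.*

**Remark 5.** Thus PCA is rate optimal for $n\le\sigma^2$. If $s\le d^{1-\gamma}$ for a fixed $\gamma>0$ and $\lambda/\sqrt s\to\infty$, the number of signals needed for the oracle rate is exactly of order $(\sigma^2+s)\log d$.

For a concrete case of the corollary, fix $r$ and $\beta\in(0,1)$, and let $\lambda\asymp\sigma^2\asymp s=d^\beta$. If $\beta<1/2$, the error drops from constant order to the oracle rate at $n\asymp d^\beta\log d$. If $\beta>1/2$, consistent estimation is possible exactly when $n\gg d^{1-\beta}$.

## 6 Conclusion

The principal subspace of a hidden random graph can be estimated from order $(\sigma^2+s)\log d$ diffused signals at the same rate as from the graph itself. Three questions remain open. The exact rate for $\sigma^2\ll n\lesssim\sigma^2\log d$ is not determined in general. For $\sigma\ll\sqrt s$ the upper bounds hold, but only the oracle lower bound is proved. Finally, we do not know whether a polynomial-time method can match Theorem 4.1.

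# Supplementary Material

## A Proof of Lemma 1

Fix $\epsilon\in(0,1)$. In this proof $C$ is absolute, $c_0$ is large in terms of $\epsilon$ and $\kappa$, and $o(\cdot)$ refers to $d\to\infty$ with $\epsilon$ fixed. We call the case $s\le d^{1/10}$ *sparse* and the other case *dense*. The conclusions of each step hold with probability $1-O(d^{-2})$.

**Step 1: degrees and codegrees.** Proposition 2.1 bounds $\|W\|$. Bernstein's inequality gives $\kappa s/2\le|A_i|\le2s$ and
$$\|W_i\|^2\ge v_i-\epsilon s,\qquad\text{where } v_i=\mathbb E\|W_i\|^2\le s.\tag{A.1}$$

Let $\chi=\max_{i\ne j}\langle A_i,A_j\rangle$. In the sparse case, $\mathbb P(\langle A_i,A_j\rangle\ge5)\le(dp^2)^5\le d^{-4}$. Hence $\chi\le4$ and $\|G\|_\infty\le\chi+5ps\le5=:g_0$. In the dense case, Bernstein's inequality gives
$$\chi\le C(ps+\log d),\qquad\|G\|_\infty\le C\big(\sqrt{ps\log d}+\log d\big)=:g_0 .$$
In both cases $\chi=o(s)$, $g_0=o(\sqrt s)$ and $(g_0+1)\log d\le\epsilon s$. Since $|A_i-A_j|\ge\kappa s-2\chi$, we obtain (T1) and the first half of (T2).

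**Step 2: the second half of (T2).** Fix $j\ne i$, and let $W'$ be $W$ with row and column $j$ set to zero. Then
$$(GW)_{ji}=W_{ji}\sum_{m\ne j}W_{mi}^2+\sum_{m\ne i}W_{jm}(W'^2)_{mi}.$$
The first term is $|A_i|A_{ji}+O(ps+1)$.

For the second term, condition on $W'$, which is independent of row $j$. The events of Step 1 imply $\|W'\|\le C_0\sqrt s$ and $\|(W'^2)^\circ\|_\infty\le g_0+1$. For any $W'$ with these two properties, the summands are independent, centered and bounded by $g_0+1$, with total variance at most $Cps^2$. With probability $1-O(d^{-4})$, their sum is therefore at most
$$C\big(s\sqrt{p\log d}+(g_0+1)\log d\big)\le C\epsilon s$$
in absolute value. A union bound over $(i,j)$ completes (T2), with $C\epsilon$ in place of $\eta$.

**Step 3: small coordinates of $Wu$.** For (T3) we separate small and large contributions, in the spirit of Friedman, Kahn and Szemerédi (1989). Put
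$$\tau=\frac{5\log d}{\epsilon s},\qquad x_0=\sqrt{\epsilon/\tau},\qquad\theta=\begin{cases}(\log d)/(12\tau)&\text{(sparse case)},\\1/(8\tau)&\text{(dense case)}.\end{cases}$$
Let $\zeta$ be a signed sum of at most $t$ independent entries of $W$, where $1\le t\le4s$. We claim that
$$\mathbb P(|\zeta|>x)\le d^{-1}e^{-2\tau x^2}\qquad\text{for }x_0\le x\le\theta.\tag{A.2}$$

In the sparse case, $pt\le d^{-1/2}$, and $x_0\ge5$ for large $c_0$. The event $|\zeta|>x$ requires more than $x-1$ edges among the entries involved. Its probability is at most $(pt)^{x-1}\le d^{-1-x/6}$. Since $2\tau x^2\le(x/6)\log d$, this gives (A.2).

In the dense case, Bernstein's inequality bounds the probability by $2\exp(-\min\{x^2/(4pt),x/2\})$. Both terms of the minimum are at least $4\tau x^2$, because $pt\tau=o(1)$ and $x\le\theta$. Both are also at least $2\log(2d)$, because $x\ge x_0$, $p\le\log^{-3}d$ and $s>d^{1/10}$. This again gives (A.2).

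Let $\phi(x)=x^2\wedge\theta^2$. Splitting the following integral at $x_0$ and using (A.2),
$$\mathbb Ee^{\tau\phi(\zeta)}=1+\int_0^\theta2\tau xe^{\tau x^2}\,\mathbb P(|\zeta|>x)\,dx\le1+e^\epsilon\tau\,\mathbb E\zeta^2+d^{-1}.$$
So any family of at most $d$ independent sums $\zeta_i$ of this kind satisfies
$$\mathbb P\Big(\sum_i\phi(\zeta_i)>e^\epsilon\sum_i\mathbb E\zeta_i^2+\epsilon st\Big)\le e\,d^{-5t}.\tag{A.3}$$

Now let $u\in\{0,\pm1\}^d$ have support $S$ of size $t$, and put $z=Wu$. We apply (A.3) to three families, each consisting of independent sums:
$$(z_i)_{i\notin S},\qquad\Big(\sum_{j<i}W_{ij}u_j\Big)_{i\in S},\qquad\Big(\sum_{j>i}W_{ij}u_j\Big)_{i\in S}.$$
The first has total variance at most $\sum_{j\in S}v_j\le st$. Each of the others has total variance at most $pt^2\le\epsilon st$. We have $\phi(a+b)\le2\phi(a)+2\phi(b)$, and there are at most $(2d)^t$ vectors $u$ for each $t$. Hence, simultaneously for all $u$ with $|u|\le4s$,
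$$\sum_{i\in S}\phi(z_i)\le C\epsilon st,\qquad\sum_{i=1}^d\phi(z_i)\le\sum_{j\in S}v_j+C\epsilon st.\tag{A.4}$$

**Step 4: large coordinates.** Let $\mathcal H=\{i:|z_i|>\theta\}$ have $h$ elements. By (A.4), $h\le Cs^2/\theta^2$. This is $O_\epsilon(1)$ in the sparse case and $O_\epsilon(\log^2d)$ in the dense case. In both cases,
$$h=o(\sqrt s),\qquad h\chi=o(s),\qquad hp=o(1).$$
Since $|z_i|\le t$, the Cauchy–Schwarz inequality and (A.4) give
$$|u^TWu|\le\sum_{i\in S}|z_i|\le C\sqrt{\epsilon s}\,t+ht.$$

Next, $|z_i-(Au)_i|\le pt$, so $z_i^2\le(Au_+)_i^2+(Au_-)_i^2+2pt^2$. Consider the submatrix of $A$ with rows in $\mathcal H$ and columns in the support of $u_\pm$. The Gram matrix of its rows has diagonal entries at most $\|Au_\pm\|_\infty$ and other entries at most $\chi$. Gershgorin's theorem gives
$$\sum_{i\in\mathcal H}(Au_\pm)_i^2\le|u_\pm|\big(\|Au_\pm\|_\infty+h\chi\big).$$
Combining these bounds with (A.1) and (A.4),
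$$u^TGu=\|z\|^2-\sum_{j\in S}\|W_j\|^2\le|u_+|\,\|Au_+\|_\infty+|u_-|\,\|Au_-\|_\infty+C\epsilon st.$$
Taking $\epsilon$ to be a small multiple of $\eta^2$ finishes the proof. ∎

## B Proof of Lemma 2

This section is deterministic. The pairs $(A,L)$ and $(B,L')$ are $\eta$-typical, and
$$W=A-L^\circ,\qquad G=(W^2)^\circ,\qquad V=B-(L')^\circ,\qquad H=(V^2)^\circ.$$

**Lemma B.1.** *For every permutation matrix $P$, $\ \|L'P-L\|_F^2\le2p\|BP-A\|_F^2+Crs$.*

*Proof.* The matrix $\Delta=L'P-L$ has rank at most $2r$ and entries in $[-p,p]$. By (T1), $N=BP-A-\Delta$ has $\|N\|\le C\sqrt s$. The entries of $BP-A$ lie in $\{0,\pm1\}$, so
$$\|\Delta\|_F^2=\langle\Delta,BP-A\rangle-\langle\Delta,N\rangle\le p\|BP-A\|_F^2+C\sqrt{rs}\,\|\Delta\|_F .$$
The claim follows from the AM–GM inequality. ∎

The main case of Lemma 2 is that of affine filters with small intercepts.

**Lemma B.2.** *For each $M\ge1$ there are $\eta,c,C_1>0$, depending also on $M$, with the following property. If $\operatorname{dist}(A,B)\ge C_1rd$, $\ |a_0|,|b_0|\le M\sqrt s$ and $a_1,b_1\in[K^{-1},K]$, then*
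$$\|(b_0I+b_1V)^2-(a_0I+a_1W)^2\|_F^2\ge c\,s\operatorname{dist}(A,B).$$

*Proof.* By symmetry we may assume $\gamma=b_1^2/a_1^2\le1$. The off-diagonal part of the matrix on the left, divided by $a_1^2$, is
$$D=\gamma\widetilde H-\widetilde G,\qquad\text{where}\quad\widetilde G=G+\frac{2a_0}{a_1}W,\quad\widetilde H=H+\frac{2b_0}{b_1}V .$$
Note that $\|\widetilde H\|\le Cs$. Put $\eta'=(1+2KM)\eta$.

*Matching the columns.* For each $i$, choose $m(i)$ to maximize $\langle A_i,B_m\rangle$ over $m$. Let
$$E_i=B_{m(i)}-A_i,\qquad k=\sum_i|E_i|.$$
By (T1), $|E_i|\le4s$, and $m$ is injective on $\mathcal J=\{i:|E_i|<\kappa s/4\}$. At most $4k/(\kappa s)$ indices lie outside $\mathcal J$. Extend $m|_{\mathcal J}$ to a permutation, with matrix $P$. Then
$$\operatorname{dist}(A,B)\le\|BP-A\|_F^2\le(1+16/\kappa)\,k.\tag{B.1}$$
In particular, $k/(rd)$ is as large as we wish if $C_1$ is large.

Let $\Delta_i$ be column $m(i)$ of $(L')^\circ$ minus column $i$ of $L^\circ$, so that
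$$W_i=V_{m(i)}-E_i+\Delta_i.\tag{B.2}$$
For $i\in\mathcal J$, $\Delta_i$ is within distance $2p$ of $(L'P-L)_i$. For the other indices, $\|\Delta_i\|^2\le dp^2=ps$. Lemma B.1 and (B.1) give
$$\sum_i\|\Delta_i\|^2\le C(pk+rs)\le Cpk.\tag{B.3}$$

*Testing one column.* Fix $i$ and write $m=m(i)$. Let $T_i$ be $E_i$ with coordinates $i$ and $m$ set to zero. Put $k_\pm=|(E_i)_\pm|$ and $k_0=\langle A_i,B_m\rangle$. Then $|A_i|=k_0+k_-$ and $|B_m|=k_0+k_+$. Also $\langle T_i,A_i\rangle\le2-k_-$ and $\langle T_i,B_m\rangle\ge k_+-2$. Property (T2) for the two pairs gives
$$-T_i^T\widetilde GW_i\ge(k_0+k_-)k_--4s-\eta's|E_i|,$$
$$T_i^T\widetilde HV_m\ge(k_0+k_+)k_+-4s-\eta's|E_i|.$$

Since $(E_i)_-\le A_i$ entrywise, the choice of $m$ implies $\|B(E_i)_-\|_\infty\le k_-\wedge k_0$. Property (T3) for $(B,L')$ then gives
$$E_i^T\widetilde HE_i\le k_+^2+k_-(k_-\wedge k_0)+\eta's|E_i|.$$
By (B.2),
$$T_i^T\widetilde HW_i=T_i^T\widetilde HV_m-E_i^T\widetilde HE_i+(E_i-T_i)^T\widetilde HE_i+T_i^T\widetilde H\Delta_i .$$
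We combine the last four displays, using $\gamma\le1$ and $\|E_i-T_i\|\le\sqrt2$:
$$T_i^TDW_i\ge\gamma k_0k_++k_-(k_-\vee k_0)-3\eta's|E_i|-8s-Cs\sqrt{|E_i|}\,(1+\|\Delta_i\|).\tag{B.4}$$

By (T1), $k_-\vee k_0\ge\kappa s/4$. If $k_0\ge k_-$, the first two terms on the right of (B.4) sum to at least $\gamma\kappa s|E_i|/4$. Otherwise they sum to at least $\kappa^2s^2/16\ge\kappa^2s|E_i|/64$. In both cases the sum is at least $c_1s|E_i|$, where $c_1=\kappa^2/(64K^4)$.

*Summing over columns.* Choose $\eta$ so that $3\eta'\le c_1/4$, and let $T$ have columns $T_i$. By (B.3), (B.4) and the Cauchy–Schwarz inequality,
$$\langle T,DW\rangle\ge\tfrac34c_1sk-8sd-Cs\sqrt k\,\big(\sqrt d+\sqrt{pk}\big)\ge\tfrac12c_1sk$$
when $C_1$ and $d$ are large. On the other hand, $\langle T,DW\rangle\le\sqrt k\,\|D\|_F\,C_0\sqrt s$. Thus $\|D\|_F^2\ge csk$, and (B.1) completes the proof. ∎

**Proof of Lemma 2.** Let $f$ and $g$ have coefficients $a_i$ and $b_i$. Put $k=\operatorname{dist}(A,B)$ and $\nu=\max\{|a_0|,|b_0|,\sqrt s\}$. Since $C_1rd\le k\le4ds$, we have $4\ell r\le d/2$.

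*Removing the low-rank parts.* The identity $A^m-(A-L)^m=\sum_{j<m}A^jL(A-L)^{m-1-j}$ shows that the range of $f(A)^2-f(A-L)^2$ lies in $\sum_{j<2\ell}A^j\operatorname{range}(L)$. So this symmetric matrix has rank at most $2\ell r$. The same holds for $g(B)^2-g(B-L')^2$. Let $\Pi$ be the orthogonal projection onto the intersection of their kernels, which has codimension at most $4\ell r$. Put
$$X=g(B-L')^2-f(A-L)^2,\qquad X_0=(b_0I+b_1V)^2-(a_0I+a_1W)^2 .$$
By (T1) and the definition of $\mathcal F$, we have $\|f(A-L)-a_0I-a_1W\|\le C$, and likewise for $g$. Hence
$$\|X-X_0\|\le C\nu,\qquad\|X-(b_0^2-a_0^2)I\|\le C'\nu\sqrt s,\tag{B.5}$$
where $C$ and $C'$ do not depend on $\eta$ or $C_1$. We claim that
$$\|\Pi X\Pi\|_F^2\ge c\,\nu^2k.\tag{B.6}$$

If $|b_0^2-a_0^2|\ge2C'\nu\sqrt s$, then (B.5) gives $\|\Pi X\Pi\|_F^2\ge C'^2\nu^2sd/2$. This implies (B.6) because $k\le4ds$.

Assume from now on that $|b_0^2-a_0^2|<2C'\nu\sqrt s$. Then $\|X\|\le3C'\nu\sqrt s$, and so
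$$\|\Pi X\Pi-X_0\|_F\le C\nu\big(\sqrt{rs}+\sqrt d\big)\le C\nu\sqrt{k/C_1}.$$
It suffices to show that $\|X_0\|_F\ge c\nu\sqrt k$ and then to enlarge $C_1$. Let $M=1+4C'+4KC_0$. If $\nu\le M\sqrt s$, this follows from Lemma B.2, which also fixes $\eta$.

If $\nu>M\sqrt s$, then $\big||a_0|-|b_0|\big|\le2C'\sqrt s$, so $|a_0|,|b_0|\ge\nu/2$. The matrices
$$S=\operatorname{sign}(a_0)(a_0I+a_1W),\qquad S'=\operatorname{sign}(b_0)(b_0I+b_1V)$$
are therefore both $\succeq(\nu/4)I$. From $\langle S'^2-S^2,S'-S\rangle=\operatorname{tr}[(S+S')(S'-S)^2]$ we get $\|X_0\|_F\ge(\nu/2)\|S'-S\|_F$. At each of the at least $k$ positions where $A$ and $B$ differ, the entry of $S'-S$ has absolute value at least $K^{-1}(1-p)-Kp\ge1/(2K)$. This proves (B.6).

*Passing to the affinity.* Two centered Gaussian laws with covariances $\Sigma,\Sigma'\succ0$ have Hellinger affinity $\det(I-Z^2)^{1/4}$, where $Z=(\Sigma+\Sigma')^{-1/2}(\Sigma-\Sigma')(\Sigma+\Sigma')^{-1/2}$. This is at most
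$$\exp\Big(-\frac{\|\Sigma-\Sigma'\|_F^2}{4\|\Sigma+\Sigma'\|^2}\Big).$$
Projecting onto the range of $\Pi$ can only increase the affinity in (3.1). The projected covariances have norm at most $C\nu^2$ and differ by $\Pi X\Pi$. By (B.6), the affinity is at most $e^{-ck/\nu^2}$. Finally, $\nu^2\le\sigma^2+s$. ∎

## C Proofs of the Upper Bounds

**Proof of Theorem 3.1.** We use the classical Hellinger argument for estimation over a finite family (cf. Le Cam, 1973). By Lemma 1 we may condition on a graph $A$ for which $(A,L_0)$ is typical.

Let $f_*$ be a point of $\mathcal F_*$ nearest to $f$. Since $\|A\|\le2s$ and $\sigma\le s$, we have $\|f(A)^2-f_*(A)^2\|_F\le Cs^2d^{-11/2}$. For covariances $\Sigma,\Sigma'\succeq I$, the Kullback–Leibler divergence between the centered Gaussian laws is at most $\|\Sigma-\Sigma'\|_F^2$. Since $n_0\le d^2$, Pinsker's inequality shows that replacing $f$ by $f_*$ changes the law of $(\tilde y_j)_{j\le n_0}$ by at most $d^{-2}$ in total variation.

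Under $(A,f_*)$, apply Markov's inequality to the square root of the likelihood ratio. The probability that $(B,g)$ has likelihood at least that of $(A,f_*)$ is at most $(\int\sqrt{\varphi_{A,f_*}\varphi_{B,g}})^{n_0}$. For $k\ge d$, at most $d!\,d^{2k}d^C\le d^{4k}$ pairs $(B,g)$ have $\operatorname{dist}(A,B)=k$. By Lemma 2,
$$\mathbb P\big(\operatorname{dist}(A,\widehat A)\ge C_1rd\big)\le\sum_{k\ge C_1rd}d^{4k}e^{-cn_0k/(\sigma^2+s)}\le d^{-2}$$
when $C_2$ is large. The total failure probability is $O(d^{-2})\le d^{-1}$. ∎

**Proof of Theorem 4.1.** Work on the event that $(A,L_0)$ is typical and $\operatorname{dist}(A,\widehat A)\le C_1rd$. The preceding proof shows that it has probability at least $1-d^{-1}$. Let $P$ attain the distance. Lemma B.1 gives
$$\|L(\widehat A)P-L_0\|_F^2\le2C_1prd+Crs\le Crs.$$
The projection $\Pi=I-\widehat U_r\widehat U_r^T$ annihilates $L(\widehat A)P$. Hence
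$$\lambda_r\|\Pi U_r\|_F\le\|\Pi L_0\|_F\le C\sqrt{rs}.$$
It remains to note that $\operatorname{err}(\widehat U_r)=\sqrt2\,\|\Pi U_r\|_F$. ∎

**Proof of Proposition 4.2.** Put $\nu=\sigma+\sqrt s$. We may assume that $\nu\sqrt{d/n}\le c'\lambda_r$ for a small constant $c'$, since otherwise the bound is trivial. As $\lambda_r\le s/r$, this gives $n\ge r^2\log^3d$.

Condition on $A$ with $\|A-L_0\|\le C\sqrt s$, and let $\bar U$ hold its $r$ leading eigenvectors. The Davis–Kahan theorem (Yu, Wang and Samworth, 2015) gives $\operatorname{err}(\bar U)\le2\sqrt{2r}\,\|A-L_0\|/\lambda_r$. By Weyl's inequality, $f\ge c\lambda_r$ on the $r$ leading eigenvalues of $A$, and $|f|\le C\nu$ on the others.

The matrices $Y_{(1)}=\bar U^TY$ and $Y_{(2)}=\bar U_\perp^TY$ are independent. Let $Q$ project onto the row space of $Y_{(1)}$, and let $\hat s$ be the $r$th singular value of $Y$, which is at least that of $Y_{(1)}$. The standard bounds on the extreme singular values of Gaussian matrices (Vershynin, 2018) give, with probability $1-O(d^{-2})$,
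$$\hat s\ge c\lambda_r\sqrt n,\qquad\|Y_{(2)}\|\le C\nu(\sqrt d+\sqrt n)\le\hat s/2,\qquad\|Y_{(2)}Q\|\le C\nu\sqrt d .$$

Let the diagonal matrix $\Lambda$ and the matrix $\check V$ hold the $r$ leading singular values and right singular vectors of $Y$. Put $N=\bar U_\perp^T\check U_r$. The singular vector equations give
$$N=Y_{(2)}\check V\Lambda^{-1},\qquad(I-Q)\check V=(I-Q)Y_{(2)}^TN\Lambda^{-1}.$$
Thus $\|N\|\le\|Y_{(2)}Q\|/\hat s+\|N\|/4$, and so $\|N\|\le C\nu\sqrt{d/n}/\lambda_r$. Finally, $\operatorname{err}(\check U_r)\le\sqrt{2r}\,\|N\|+\operatorname{err}(\bar U)$. ∎

**Proof of Theorem 4.3.** We follow Lemma 5.3 of Lei and Rinaldo (2015). Let $\widetilde U$ be obtained by replacing each row of $\widehat U_r$ with its $k$-means center. For orthogonal $Q$, the matrix $U_rQ$ has $r$ distinct rows, so $\|\widetilde U-\widehat U_r\|_F^2\le2\|U_rQ-\widehat U_r\|_F^2$. Since $\lambda_r\ge\alpha_d\mu d_{\min}$, Theorem 4.1 gives, for some $Q$,
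$$\|\widetilde U-U_rQ\|_F^2\le\delta:=\frac{Crd}{d_{\min}^2\mu^2\alpha_d}.$$

The rows of $U_rQ$ are constant on each community and orthogonal across communities. They have norm $d_a^{-1/2}$ on a community of size $d_a$. Call a node of that community *bad* if its rows in $\widetilde U$ and $U_rQ$ are at least $\frac12d_a^{-1/2}$ apart. There are at most $4\delta d_{\max}$ bad nodes.

By hypothesis $\delta<1/4$, so every community has a good node. Good nodes of different communities have different centers. As there are only $r$ centers, all good nodes are classified correctly. ∎

## D Proofs of the Lower Bounds

The law of $Y$ is a mixture of Gaussian laws over all graphs. We compare two such mixtures by differentiating in the edge probabilities, as in the Margulis–Russo formula. For a vector $v$, write
$$N(v)^2=\|v\|^2+\Big(\sum_jv_j\Big)^2=v^T(I+J)v,$$
where $J$ is the all-ones matrix.

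**Lemma D.1.** *Let $L,L'$ be PSD matrices with entries in $[p/4,p]$ whose off-diagonal entries agree outside row and column $i$. Put $v=(L'_{ij}-L_{ij})_{j\ne i}$.*

*(a) The two laws of $A$ are within $C\|v\|/\sqrt p$ in total variation.*

*(b) If $f(x)=\sigma+x/K$ and $\rho:=K\sigma\ge C_\star\sqrt s$, then the two laws of $Y$ are within $C\,N(v)\,(e^{800n/\sigma^2}-1)^{1/2}$ in total variation.*

*Proof.* The divergence between the graph laws is at most $8\|v\|^2/p$, so Pinsker's inequality gives (a).

For (b), let $\mathbb Q_A$ be the law of $Y$ given $A$. Let $\mathbb E_t$ denote expectation over the graph generated by $L^{(t)}=(1-t)L+tL'$. With $F_j=e_ie_j^T+e_je_i^T$,
$$\frac{d}{dt}\,\mathbb E_t\mathbb Q_A=\mathbb E_t\sum_{j\ne i}w_j\,(\mathbb Q_{A+F_j}-\mathbb Q_A),\qquad w_j=v_j\,\frac{1-A_{ij}}{1-L^{(t)}_{ij}}.\tag{D.1}$$
The $w_j$ are independent, with mean $v_j$ and variance at most $v_j^2$. Hence $\mathbb E_tN(w)^2\le3N(v)^2$.

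Since $L^{(t)}\succeq0$, Proposition 2.1 gives $A\succeq-(\rho/2)I$ with probability at least $1-d^{-2}$. The complementary event contributes at most $4d^{-3/2}\|v\|$ to the total variation norm of (D.1). This is within the claimed bound, because $\sigma\le d$.

Fix $A\succeq-(\rho/2)I$ and put $R=(\rho I+A)^{-1}$, so that $\|R\|\le2/\rho$. Multiply each signal by $KR$. Under $\mathbb Q_A$ it becomes standard Gaussian. Under $\mathbb Q_{A+F_j}$ its covariance becomes $I+\Gamma_j$, where
$$\Gamma_j=RF_j+F_jR+R(e_ie_i^T+e_je_j^T)R .$$
For every vector $u$, $\|\sum_ju_j\Gamma_j\|_F\le10N(u)/\rho$. So the Gram matrix $\mathcal G$ of the $\Gamma_j$ satisfies $\mathcal G\preceq\epsilon(I+J)$, where $\epsilon=100/\rho^2\le1/4$.

Let $\odot$ denote entrywise powers. By the Schur product theorem, for $m\ge1$,
$$0\preceq X\preceq a(I+J)\quad\Longrightarrow\quad X^{\odot m}\preceq a^m(I+J)^{\odot m}\preceq(2a)^m(I+J).\tag{D.2}$$

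Let $1+\xi_j$ be the density of $\mathcal N(0,I+\Gamma_j)$ with respect to $\mathcal N(0,I)$. It is square integrable because $\|\Gamma_j\|<1$. For $z\sim\mathcal N(0,I)$ we have $\mathbb E[(1+\xi_j(z))e^{\langle a,z\rangle-\|a\|^2/2}]=e^{a^T\Gamma_ja/2}$. Comparing coefficients gives the expansion in Hermite tensors
$$\xi_j=\sum_{m\ge1}\frac{\langle\Gamma_j^{\otimes m},\mathrm{He}_{2m}\rangle}{2^mm!}.$$
Different orders are orthogonal, and $\mathbb E\langle T,\mathrm{He}_q\rangle^2\le q!\,\|T\|_F^2$ for every tensor $T$ (Janson, 1997). Since $(2m)!\le4^m(m!)^2$, the Gram matrix $\Xi$ of the $\xi_j$ in $L^2$ satisfies
$$\Xi\preceq\sum_{m\ge1}\mathcal G^{\odot m}\preceq4\epsilon(I+J),$$
where the second inequality uses (D.2).

For $n$ signals, the Gram matrix of the functions $d\mathbb Q_{A+F_j}/d\mathbb Q_A-1$ is
$$(J+\Xi)^{\odot n}-J=\sum_{m=1}^n\binom nm\Xi^{\odot m}\preceq(e^{8\epsilon n}-1)(I+J),$$
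again by (D.2). By the Cauchy–Schwarz inequality, the sum in (D.1) has total variation norm at most $N(w)(e^{8\epsilon n}-1)^{1/2}$. Now use $8\epsilon\le800/\sigma^2$, take expectations and integrate over $t\in[0,1]$. ∎

**Proof of Theorem 5.1.** We use Assouad's method (Tsybakov, 2009) with the fixed filter $f(x)=\sigma+x/K$.

*The family.* Put $q=r-1$, and note that $q\le\sqrt s$. Let $\mathcal I$ be a set of $\lfloor d/2\rfloor$ nodes. In its complement choose $q$ disjoint blocks of size $b=2\lfloor d/(4q)\rfloor$. Let column $a$ of $Z_0\in\mathbb R^{d\times q}$ equal $b^{-1/2}$ on half of block $a$, equal $-b^{-1/2}$ on the other half, and vanish elsewhere. Let $0<\delta\le d^{-1/2}$. For $\omega\in\{\pm1\}^{\mathcal I\times q}$, extended by zero rows, set
$$Z_\omega=Z_0+\delta\omega,\qquad L_\omega=\frac p2\,\mathbf 1\mathbf 1^T+\lambda Z_\omega Z_\omega^T .$$

The rows of $Z_\omega$ have squared norm at most $4q/d$, so the entries of $L_\omega$ lie in $[3p/8,5p/8]$. The principal submatrix on $\mathcal I^c$ has one eigenvalue at least $s/4$ and $q$ eigenvalues equal to $\lambda$. By interlacing, $L_\omega$ has rank $r$ and $\lambda_r(L_\omega)\ge\lambda$. Hence $(L_\omega,f)\in\Theta(\lambda)$.

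*Separation.* Let $\Pi_\omega$ project onto the range of $L_\omega$. Draw $\omega$ uniformly. For a suitable absolute $C$, it lies in $\Omega=\{\omega:\|\omega\|\le C\sqrt d\}$ with probability at least $1-e^{-d}$ (Vershynin, 2018, Theorem 4.4.5).

For $\omega'\in\Omega$, define the linear map
$$\Phi x=x_{\mathcal I}-\bar x\,\mathbf 1_{\mathcal I}-\delta\omega'Z_0^Tx,$$
where $\bar x$ is the average of $x$ over $\mathcal I^c$. Then $\|\Phi\|\le C$, $\Phi\Pi_{\omega'}=0$ and $\Phi Z_\omega=\delta(\omega-\omega')$. For $\omega\in\Omega$ we also have $\|Z_\omega\|\le C$. Hence, for $\omega,\omega'\in\Omega$,
$$\delta\|\omega-\omega'\|_F=\|\Phi(\Pi_\omega-\Pi_{\omega'})Z_\omega\|_F\le C\|\Pi_\omega-\Pi_{\omega'}\|_F.\tag{D.3}$$

*Neighboring laws.* Flipping $\omega_{ia}$ changes $L_\omega$ only in row and column $i$, by $v_j=-2\lambda\delta\omega_{ia}(Z_\omega)_{ja}$ for $j\ne i$. Thus $\|v\|^2\le8\lambda^2\delta^2$. The columns of $Z_0$ sum to zero, so $\mathbb E_\omega(\sum_jv_j)^2\le4\lambda^2\delta^4d\le4\lambda^2\delta^2$. By Lemma D.1, the total variation distance between the two laws of $Y$, averaged over $\omega$, is at most
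$$C\lambda\delta\,\min\{p^{-1},\,e^{800n/\sigma^2}-1\}^{1/2}\le C\lambda\delta\sqrt{2d/\psi_n}.$$
Choose $\delta^2=d^{-1}(1\wedge c\psi_n/\lambda^2)$ with $c$ small, so that this is at most $1/2$.

Every estimator of $\omega$ then errs in each coordinate with probability at least $1/4$. It therefore errs in at least one eighth of the coordinates with probability at least $1/7$.

*Conclusion.* Given $\widehat U$, let $\widehat\omega\in\Omega$ minimize $\|\widehat U\widehat U^T-\Pi_{\widehat\omega}\|_F$. With probability at least $1/7-e^{-d}\ge1/8$, we have both $\omega\in\Omega$ and $\|\widehat\omega-\omega\|_F^2\ge crd$. On this event, (D.3) gives
$$\operatorname{err}(\widehat U)\ge\tfrac12\|\Pi_{\widehat\omega}-\Pi_\omega\|_F\ge c\,\delta\sqrt{rd},$$
which is the first claim.

For the last claim, use only part (a) of Lemma D.1. It needs no condition on $\sigma$, and it also bounds the distance between the joint laws of $(A,Y)$. ∎

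**Proof of Corollary 5.2.** The hypotheses give $\sigma^2+s\asymp\sigma^2$. The upper bounds follow from Proposition 4.2, Theorem 4.1 and $\operatorname{err}\le\sqrt{2r}$. The lower bounds follow from Theorem 5.1. Indeed, $\psi_n\ge s$ always, and $\psi_n\ge c\sigma^2d/n$ when $n\le\sigma^2$. Under the conditions of the last claim, $\psi_n\ge d^{1-\gamma/2}\ge sd^{\gamma/2}$. ∎
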